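\documentclass{autart}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{booktabs}
\usepackage[authoryear]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\noindent{\bf Proof.}}{\hfill$\square$\par}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bS}{\mathbf{\Sigma}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rme}{\mathrm{e}}

\begin{document}

\begin{frontmatter}

\title{Separation Principle up to the Exact DoS Threshold for Prescribed-Time Consensus Tracking of Multi-Agent Systems with an Unknown Triangular Lipschitz Nonlinearity}
\author{Claude}
\date{Autonomous unpublished manuscript}

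\begin{abstract}
A separation principle was recently proposed for event-triggered prescribed-time consensus tracking of nonlinear multi-agent systems (MASs) under denial-of-service (DoS) attacks. It uses the nonlinear model and the full state of the leader, and its admissible DoS duty cycle is below $1/n$, where $n$ is the system order. This paper removes these restrictions for the same class of agents: integrator chains with a common triangular, globally Lipschitz nonlinearity, an unforced leader and noise-free outputs. The nonlinearity is unknown, only scalar outputs are transmitted, and the controller and observer coefficients are arbitrary positive numbers. Each follower detects when it is receiving a signal. Its gains grow without bound along a clock that counts reception time, and its observer gain solves a differential form of the parametric Lyapunov equation (PLE). For attacks that cut all links for at most $t/\tau_d+k_{dT}$ time units in each interval $[0,t]$, with no frequency constraint, we achieve tracking by the time $t_f$ whenever $1/\tau_d+k_{dT}/t_f<1$. Otherwise, no distributed scheme can guarantee it. We also find the exact threshold for independently attacked links. The errors and inputs decay faster than every power of the remaining time, uniformly over the attacks. The input updates of a follower can accumulate only at its own terminal instant. This instant can be placed at $t_f$ if the nonlinearity is known. If it is unknown and $n\ge2$, accumulation before $t_f$ is unavoidable in the worst case.
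\end{abstract}

\end{frontmatter}

\section{Introduction}

A separation principle allows an output-feedback controller to be assembled from a state-feedback law and an observer that have been tuned separately. In prescribed-time control \citep{song2017} both modules have unbounded gains, so the principle does not follow from the classical theory. \citet{holloway2019} obtained it for linear systems under a relation between the growth rates of the two gains. Parametric Lyapunov equations (PLEs) give a systematic way to construct such gains \citep{zhou2020}. With two PLEs and a matrix pencil analysis, \citet{ye2025} obtained independent controller and observer designs for a single nonlinear system with an unknown linear growth rate. Matrix pencils have also been applied to output-feedback consensus of multi-agent systems (MASs) over reliable networks \citep{ye2024}.

Denial-of-service (DoS) attacks are usually described by bounds on their frequency and duration \citep{depersis2015}. For asymptotic stabilization of a known linear plant, prediction between successful transmissions greatly enlarges the class of tolerable attacks \citep{feng2017}. Convergence by a deadline is more demanding. \citet{yang} study prescribed-time tracking when attacks and recovery mechanisms make the topology switch. \citet{cao2026} achieve fixed-time regulation of heterogeneous linear MASs under a duration bound alone. They use known models, full states, and gains chosen from the graph and the attack parameters. They name prescribed-time convergence and attacks on only part of the network as topics for further work.

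The closest work is \citet{chen2026}, which states a separation principle for event-triggered prescribed-time tracking of nonlinear MASs, first without and then with DoS attacks. Two aspects limit its scope. The first is the information that it uses. Every follower knows the nonlinear model of the leader, and the distributed observer exchanges full state vectors and their derivatives. The triggering threshold also contains the true tracking error, which is not measured. The second is the class of attacks. The admissible duty cycle depends on the gains and is smaller than $1/n$, and an attack that covers the terminal instant prevents exact estimation (see Remark~\ref{rem:compare}).

It is difficult to remove both limitations at once. Without a model, a follower cannot predict the leader during an outage. Without a frequency bound, the reception times form an arbitrary measurable set, which need not contain an interval. An observer with the algebraic PLE gain can then be unstable however large its gain parameter is (see Section~\ref{sec:static}).

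Our design rests on three observations. First, a follower that has reached the leader stays on the leader's trajectory with zero input, so its output can replace that of the leader for the agents downstream. Second, the gains should grow with the time during which a signal has been received. Third, the observer PLE can be replaced by a Riccati equation that leaks towards the algebraic solution. The key estimate, Lemma~\ref{lem:riccati}, bounds the solution of this equation by a negative power of the leakage rate, for every reception pattern.

Several ingredients have precedents. Extending the prescribed time by the attack duration is discussed in \citet[Section~4.2]{chen2026}, where it is attributed to earlier work on linear MASs; our clock is a causal form of that idea. Gains that grow faster than the inverse of the remaining time go back to \citet{song2017}. Riccati observers with forgetting are classical \citep{besancon1996}. Enforcing a waiting time between output-feedback events follows \citet{abdelrahim2016}, and listening only to better informed neighbors is related to \citet{mitra2020}.

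The contributions are the following.
\begin{enumerate}
\item[$i)$] For the agents of \citet{chen2026}, we prove a separation principle in which both admissible ranges are $(0,\infty)$. The scheme uses neither the nonlinearity nor its growth rate, each link carries one scalar output, and the triggering rule contains only available signals (Theorem~\ref{thm:sep}).
\item[$ii)$] Under a DoS duration bound alone, we give a necessary and sufficient condition on the prescribed time, both for simultaneous attacks and for independent attacks on the links. Knowledge of the model and of the full states would not improve this condition (Theorem~\ref{thm:dos}).
\item[$iii)$] The polynomial bounds on the errors and inputs are replaced by a bound of the form $M\exp(-m/(t_f-t)^{2n-1})$, with constants that do not depend on the attack.
\item[$iv)$] We give an explicit inter-event bound before the terminal instant of each follower. With a known nonlinearity, events do not accumulate before $t_f$ (Corollary~\ref{cor:known}). With an unknown one and $n\ge2$, no DoS-resilient scheme can always have this property (Proposition~\ref{prop:zeno}).
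\end{enumerate}

\textit{Notations:} $|\cdot|$ is the Euclidean norm or the induced matrix norm, and $\operatorname{meas}$ is the Lebesgue measure. The vector of absolute values of the entries of $x$ is $|x|_e$, and $\le_e$ is the componentwise order. The identity matrix is $\bI$, and SPD stands for symmetric positive definite. Solutions are absolutely continuous, and differential relations hold almost everywhere.

\section{Preliminaries}

\subsection{Properties of algebraic and differential PLEs}

Let
\[
\bA=\begin{bmatrix}\mathbf 0&\bI_{n-1}\\0&\mathbf 0^\top\end{bmatrix},\qquad
B=[0,\ldots,0,1]^\top,\qquad C=[1,0,\ldots,0],
\]
and let $\bD(a)=\operatorname{diag}\{a^n,\ldots,a\}$ for $a>0$. Then
\begin{equation}\label{eq:scale}
\bD(a)\bA=a\bA\bD(a),\qquad \bD(a)B=aB,\qquad C\bD(a)=a^nC.
\end{equation}
For $r,\varrho>0$, each of the PLEs
\begin{align}
\bA^\top\bP+\bP\bA-\bP BB^\top\bP&=-r\bP,\label{eq:ple1}\\
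\bA\bQ+\bQ\bA^\top-\bQ C^\top C\bQ&=-\varrho\bQ\label{eq:ple2}
\end{align}
has a unique SPD solution; see \citet{zhou2020} and \citet[Lemmas~2 and~3]{chen2026}. Write $\bP_n$ and $\bQ_n$ for the solutions with $r=\varrho=1$. By \eqref{eq:scale},
\[
\bP(r)=r^{-1}\bD(r)\bP_n\bD(r),\qquad
\bQ(\varrho)=\varrho^{2n+1}\bD(\varrho)^{-1}\bQ_n\bD(\varrho)^{-1}.
\]
Put $K=\frac12B^\top\bP_n$ and $\|x\|=(x^\top\bP_nx)^{1/2}$.

\begin{lemma}\label{lem:norm}
We have $\|B\|=\sqrt n$ and, for all $x\in\R^n$,
\[
x^\top\bP_n(\bA-BK)x=-\tfrac12\|x\|^2,\qquad
|Kx|\le\tfrac{\sqrt n}{2}\|x\|,\qquad \|\bA x\|\le n\|x\|.
\]
\end{lemma}

\begin{proof}
The displayed identity is \eqref{eq:ple1}. With $\bar\bA=\bP_n^{1/2}\bA\bP_n^{-1/2}$ and $\bar B=\bP_n^{1/2}B$, the same equation reads $\bar\bA+\bar\bA^\top=\bar B\bar B^\top-\bI$. The matrix $\bar\bA$ is nilpotent, so taking traces gives $|\bar B|^2=n$. The bound on $|Kx|$ follows from the Cauchy--Schwarz inequality. Taking traces of the squares gives $2\operatorname{tr}(\bar\bA^\top\bar\bA)=n(n-1)$, and hence $|\bar\bA|\le n$.
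\end{proof}

The next lemma is the dual form of a weighted inequality of Remez type \citep[cf.][]{borwein1995}. Its constant does not depend on the position or the diameter of the set $H$.

\begin{lemma}\label{lem:moment}
Let $H\subset[0,\infty)$ be bounded and measurable with $\operatorname{meas}H=1$, and let $k_n=2\,n!\,(2n+1)^{n-1}$. For every $\psi\in\R^n$ there is a measurable function $v$, vanishing outside $H$, such that
\[
\int_H\rme^{-\bA^\top a}C^\top v(a)\,da=\psi,\qquad
|v(a)|\le k_n(1+a)^{n-1}|\psi|.
\]
\end{lemma}

\begin{proof}
For $x\in\R^n$, let $p_x(a)=C\rme^{-\bA a}x=\sum_{l=0}^{n-1}x_{l+1}(-a)^l/l!$. Cut $H$ into $2n$ consecutive pieces of measure $1/(2n)$, and call the odd-numbered ones $H_1,\ldots,H_n$. Choose $a_j\in H_j$ with
\[
(1+a_j)^{n-1}|p_x(a_j)|\le2n\int_{H_j}(1+a)^{n-1}|p_x(a)|\,da.
\]
These points are at least $1/(2n)$ apart. The sum of the absolute values of the coefficients of the $j$th Lagrange polynomial is therefore at most
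\[
\prod_{l\ne j}\frac{1+a_l}{|a_l-a_j|}
\le\prod_{l\ne j}\Big(1+\frac{1+a_j}{|a_l-a_j|}\Big)
\le(2n+1)^{n-1}(1+a_j)^{n-1}.
\]
The norm $|x|$ is at most $(n-1)!$ times the corresponding sum for $p_x$. Thus interpolation gives
\[
|x|\le k_n\int_H(1+a)^{n-1}|p_x(a)|\,da .
\]
It follows that $p_x\mapsto\psi^\top x$ is a linear functional of norm at most $k_n|\psi|$ on a subspace of $L^1(H,(1+a)^{n-1}da)$. By the Hahn--Banach theorem, there is a function $v$ with the stated bound such that $\psi^\top x=\int_Hv\,p_x\,da$ for all $x$.
\end{proof}

We call the following Riccati equation the differential PLE:
\begin{equation}\label{eq:dple}
\dot\bS=\varrho\big[\bA\bS+\bS\bA^\top+\sigma(\bS-\bS C^\top C\bS)+\epsilon(\bQ_n-\bS)\big],
\qquad\bS(0)=\bQ_n.
\end{equation}
Here $\sigma(t)\in\{0,1\}$ indicates reception and $\epsilon(t)$ is a leakage rate. If $\sigma\equiv1$, then $\bS\equiv\bQ_n$ by \eqref{eq:ple2}.

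\begin{lemma}\label{lem:riccati}
On $[0,T)$, let $\sigma$ be measurable, let $\varrho$ be positive and continuous, and let $\epsilon$ be nonincreasing with values in $(0,1]$. Then the solution of \eqref{eq:dple} exists on $[0,T)$ and satisfies
\[
0<\bS(t)\le\bar k_n\,\epsilon(t)^{-(4n-4)}\,\bI,
\]
where $\bar k_n$ depends only on $n$.
\end{lemma}

\begin{proof}
By using $s=\int_0^t\varrho$ as the time variable, we may take $\varrho=1$. The solution is symmetric by uniqueness, and
\[
\dot\bS=\mathbf F\bS+\bS\mathbf F^\top+\epsilon\bQ_n,\qquad
\mathbf F=\bA+\tfrac{\sigma-\epsilon}2\bI-\tfrac\sigma2\bS C^\top C.
\]
Variation of constants shows that $\bS>0$ on the maximal interval of existence. It suffices to prove the upper bound on this interval, since that bound excludes finite escape.

Extend the solution to $s<0$ by setting $\sigma=\epsilon=1$ and $\bS=\bQ_n$. Fix a time $s_1\ge0$ in the interval of existence and a unit vector $\psi$. Below, $\sigma$, $\epsilon$ and $\bS$ are evaluated at $s_1-a$. Choose $a_*$ such that $H=\{a\in[0,a_*]:\sigma(s_1-a)=1\}$ has measure one. With $v$ from Lemma~\ref{lem:moment}, solve
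\[
\frac{d\varphi}{da}=\bA^\top\varphi-C^\top v,\qquad\varphi(0)=\psi.
\]
Then $\varphi(a_*)=0$. Since $|\rme^{\bA a}|\le(1+a)^{n-1}$ and $\int_0^a|v|\le k_n(1+a)^{n-1}$,
\begin{equation}\label{eq:phi}
|\varphi(a)|\le(1+k_n)(1+a)^{2n-2}.
\end{equation}
Because $v=\sigma v$, the function $J(a)=\varphi^\top\bS\varphi$ satisfies
\begin{align*}
\frac{dJ}{da}+(\sigma-\epsilon)J
&=\sigma|C\bS\varphi|^2-2vC\bS\varphi-\epsilon\varphi^\top\bQ_n\varphi\\
&\ge-v^2-\epsilon\varphi^\top\bQ_n\varphi.
\end{align*}
Let $\vartheta(a)=\int_0^a\epsilon(s_1-l)\,dl$. The integrating factor $\exp\int_0^a(\sigma-\epsilon)$ is at most $\rme^{1-\vartheta(a)}$, and $J(a_*)=0$. Hence
\[
\psi^\top\bS(s_1)\psi\le\int_0^{a_*}\rme^{1-\vartheta}\big(v^2+\epsilon\varphi^\top\bQ_n\varphi\big)\,da.
\]
Put $\epsilon_1=\epsilon(s_1)$. Monotonicity gives $\vartheta(a)\ge\epsilon_1a$, so $1+a\le(1+\vartheta)/\epsilon_1$. We use $\operatorname{meas}H=1$ in the first term, and \eqref{eq:phi} with $d\vartheta=\epsilon\,da$ in the second. This yields
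\begin{align*}
\psi^\top\bS(s_1)\psi\le{}&\frac{k_n^2}{\epsilon_1^{2n-2}}\sup_{\vartheta\ge0}\rme^{1-\vartheta}(1+\vartheta)^{2n-2}\\
&+\frac{(1+k_n)^2|\bQ_n|}{\epsilon_1^{4n-4}}\int_0^\infty\rme^{1-\vartheta}(1+\vartheta)^{4n-4}\,d\vartheta,
\end{align*}
which proves the lemma.
\end{proof}

\subsection{System model}

The leader and the $N$ followers are described by
\begin{align}
\dot x_0&=\bA x_0+f_0(t,x_0),& y_0&=Cx_0,\label{eq:leader}\\
\dot x_i&=\bA x_i+Bu_i+f_i(t,x_i),& y_i&=Cx_i,\quad i=1,\ldots,N,\label{eq:follower}
\end{align}
where $x_i\in\R^n$ and $u_i,y_i\in\R$. Each $f_i$ is measurable in $t$, and $f_i(\cdot,0)$ is locally bounded. Agent $i$ measures only $y_i$. None of the functions $f_0,\ldots,f_N$ is known to the designer.

\begin{assumption}\label{ass:f}
There are unknown constants $\theta_i$ such that, for all $t\ge0$ and $x,x'\in\R^n$,
\begin{equation}\label{eq:growth}
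|f_i(t,x)-f_0(t,x')|_e\le_e\theta_i\bA_f|x-x'|_e,
\end{equation}
where $\bA_f$ has ones on and below the diagonal and zeros above it.
\end{assumption}

\begin{remark}
This is the growth condition of \citet{chen2026}. Taking $x=x'$ shows that all agents share one triangular, globally Lipschitz nonlinearity, which we denote by $f$.
\end{remark}

\subsection{Communication graph and control objective}

The network is a directed graph $\mathcal G$ on $\{0,\ldots,N\}$. An edge $(j,i)$ allows agent $j$ to transmit to agent $i$, and $\mathcal N_i$ is the set of such $j$. The edge is unavailable on a measurable set of times $\Phi_{ji}$, which is empty if there is no attack. As in \citet{chen2026}, a follower can tell whether it is receiving at the present time. It has no information on future outages.

\begin{assumption}\label{ass:graph}
Every follower can be reached from the leader along a directed path of $\mathcal G$.
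\end{assumption}

Let $d$ be the largest graph distance from the leader to a follower, and let $\tilde x_i=x_i-x_0$.

\begin{definition}\label{def:pt}
\citep{chen2026} Prescribed-time consensus tracking with time $t_f>0$ is achieved if, for each follower, there are $\beta\in\mathcal{KL}$ and $\mu:[0,t_f)\to[0,\infty)$ with $\mu(t)\to\infty$ as $t\to t_f$, such that $|\tilde x_i(t)|\le\beta(|\tilde x_i(0)|,\mu(t))$ on $[0,t_f)$ for all initial states of the agents.
\end{definition}

In the impossibility results, a \emph{distributed scheme} is any deterministic causal rule for generating inputs and messages in which an agent learns about the others only through available edges. We require the closed loop to have a unique solution on $[0,t_f)$.

\section{A separation principle with arbitrary positive gain coefficients}\label{sec:design}

Follower $i$ has three positive parameters: a listening time $h_i$, an observer coefficient $\gamma_{oi}$ and a controller coefficient $\gamma_{ci}$.

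\subsection{Observer design}

\subsubsection{Reception clock}

The leader transmits $y_0$ from the time $T_0=0$ onwards. Follower $j$ is silent before its terminal instant $T_j$ and transmits $y_j$ from then on. Let
\[
\mathcal N_i(t)=\{j\in\mathcal N_i:\ T_j\le t,\ t\notin\Phi_{ji}\}.
\]
Set $\sigma_i(t)=1$ if $\mathcal N_i(t)\neq\emptyset$, and $\sigma_i(t)=0$ otherwise. The clock and the terminal instant of follower $i$ are
\begin{equation}\label{eq:clock}
\delta_i(t)=1-\frac1{h_i}\int_0^t\sigma_i(s)\,ds,\qquad T_i=\inf\{t:\delta_i(t)=0\}.
\end{equation}
The set of transmitting agents is constant between consecutive terminal instants. Thus \eqref{eq:clock} determines these instants one after another, independently of the states. For $t<T_i$, define
\begin{equation}\label{eq:gains}
\alpha_i=\delta_i^{-2n},\qquad r_i=\gamma_{ci}\alpha_i,\qquad
\varrho_i=\gamma_{oi}\alpha_i,\qquad\epsilon_i=\delta_i^{\,1+1/(4n)}.
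\end{equation}

\subsubsection{Tracking-error observer}

Let $\bS_i$ solve \eqref{eq:dple} with $(\sigma_i,\varrho_i,\epsilon_i)$, and put
\[
\bQ_i(t)=\varrho_i^{2n+1}\bD(\varrho_i)^{-1}\bS_i(t)\bD(\varrho_i)^{-1}.
\]
The estimate $z_i$ of $\tilde x_i$ is generated on $[0,T_i)$ by
\begin{equation}\label{eq:observer}
\dot z_i=\bA z_i+Bu_i+\frac{\sigma_i}2\bQ_i(t)C^\top\big(y_i-y_{j}-Cz_i\big),\qquad z_i(0)=0,
\end{equation}
where $j=\min\mathcal N_i(t)$. The last term is zero when $\sigma_i=0$. The observation error is $e_i=\tilde x_i-z_i$.

\subsection{Event-triggered controller design}

Substituting the estimate into the PLE state-feedback law gives
\[
u_i^*(t)=-\tfrac12B^\top\bP(r_i(t))z_i(t).
\]
Starting from $t_0^i=0$, the input is
\begin{equation}\label{eq:control}
u_i(t)=u_i^*(t_k^i),\qquad t\in[t_k^i,t_{k+1}^i).
\end{equation}
The next event $t_{k+1}^i$ is the infimum of the times $t\in(t_k^i,T_i)$ at which both of the inequalities
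\begin{equation}\label{eq:trigger}
\begin{aligned}
8n^2r_i(t)(t-t_k^i)&\ge1,\\
64n\,|u_i^*(t_k^i)-u_i^*(t)|^2&>r_i(t)\,z_i(t)^\top\bP(r_i(t))z_i(t)
\end{aligned}
\end{equation}
hold. If there is no such time, the input is held until $T_i$. For $t\ge T_i$, set $u_i=0$ and $z_i=0$. The observer does not contain $\gamma_{ci}$, and neither the control law nor the triggering rule contains $\gamma_{oi}$.

\subsection{Consensus tracking}

The first theorem covers the attack-free case, and every pattern of outages that lets the clocks run out by $t_f$.

\begin{theorem}\label{thm:sep}
\textit{(A separation principle with an unknown nonlinearity)}
Consider the MAS \eqref{eq:leader}--\eqref{eq:follower} under Assumptions~\ref{ass:f} and~\ref{ass:graph}, with the scheme \eqref{eq:clock}--\eqref{eq:trigger}. Let the coefficients be chosen independently from
\[
\gamma_{ci}\in(0,\infty),\qquad\gamma_{oi}\in(0,\infty).
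\]
Suppose that $T_i\le t_f$ for all $i$. Without attacks, this holds whenever $\sum_ih_i\le t_f$. Then:
\begin{enumerate}
\item[$i)$] Prescribed-time consensus tracking is achieved, and $\tilde x_i(t)=e_i(t)=0$ for all $t\ge T_i$.
\item[$ii)$] Consecutive events satisfy $t_{k+1}^i-t_k^i\ge1/(8n^2r_i(t_{k+1}^i))$. In particular, at most $1+8n^2t\,r_i(t)$ events occur in $[0,t]$ for each $t<T_i$.
\item[$iii)$] With $m_i=\frac{h_i}{16n}\min\{\gamma_{ci},4\gamma_{oi}\}$, for all $t\in[0,t_f)$,
\begin{equation}\label{eq:main}
|\tilde x_i(t)|+|e_i(t)|+|u_i(t)|\le
M_i\exp\Big(-m_i\Big(\frac{h_i}{t_f-t}\Big)^{2n-1}\Big)|\tilde x_i(0)|.
\end{equation}
The injection term in \eqref{eq:observer} obeys the same bound. The constant $M_i$ depends only on $n,\theta_i,\gamma_{ci},\gamma_{oi},h_i$ and $t_f$.
\end{enumerate}
\end{theorem}

\begin{proof}
We first reduce the network to a single loop and then analyze that loop.

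\textbf{Part 1.} Without attacks, $T_i\le T_j+h_i$ for every edge $(j,i)$. Summing along a shortest path from the leader gives $T_i\le\sum_lh_l$.

We prove $i)$--$iii)$ by induction in the order of the terminal instants. If $t<T_i$ and $j\in\mathcal N_i(t)$, then $T_j\le t<T_i$. Either $j=0$ or the induction hypothesis applies to $j$, so $y_j(t)=y_0(t)$. Dropping the index $i$, we obtain on $[0,T)$
\begin{equation}\label{eq:loop}
\dot{\tilde x}=\bA\tilde x+Bu+\phi,\qquad
\dot e=\Big(\bA-\frac\sigma2\bQ(t)C^\top C\Big)e+\phi,
\end{equation}
where $\bQ(t)$ stands for $\bQ_i(t)$, and $\phi=f(t,x_i)-f(t,x_0)$ satisfies $|\phi|_e\le_e\theta\bA_f|\tilde x|_e$.

By Lemma~\ref{lem:riccati}, all gains are bounded on compact subintervals of $[0,T)$. The solution therefore exists and is unique between events. The function $r$ is continuous and nondecreasing, so the first inequality in \eqref{eq:trigger} gives $ii)$. Hence the solution is defined on all of $[0,T)$.

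\textbf{Part 2.} In this part, $c$, $c_1$ and $c_2$ are positive constants that depend only on $n,\theta,\gamma_c,\gamma_o,h$ and $t_f$. The value of $c$ may change from line to line. Let
\[
\xi=\bD(r)\tilde x,\qquad\eta=\bD(\varrho)e,\qquad\Gamma=\bD(\gamma_c/\gamma_o).
\]
Then $u^*=-K(\xi-\Gamma\eta)$ and $rz^\top\bP(r)z=\|\xi-\Gamma\eta\|^2$. By \eqref{eq:scale} and \eqref{eq:loop},
\begin{equation}\label{eq:scaled}
\dot\xi=r(\bA\xi+Bu)+w_c,\qquad
\dot\eta=\varrho\Big(\bA-\frac\sigma2\bS C^\top C\Big)\eta+w_o,
\end{equation}
where, with $\mathbf E=\operatorname{diag}\{n,\ldots,1\}$,
\[
w_c=\frac{2n\sigma}{h\delta}\mathbf E\xi+\bD(r)\phi,\qquad
w_o=\frac{2n\sigma}{h\delta}\mathbf E\eta+\bD(\varrho)\phi.
\]
Since $\alpha\ge1$, triangularity gives $|\bD(\alpha)\phi|\le n\theta|\bD(\alpha)\tilde x|$. Thus $\|w_c\|\le c\delta^{-1}\|\xi\|$. The function $c\delta^{-1}-\gamma_c\delta^{-2n}/8$ is bounded above on $(0,1]$, so
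\begin{equation}\label{eq:w}
\|w_c\|\le\Big(\frac r8+c_1\Big)\|\xi\|,\qquad
|w_o|\le c\big(\|\xi\|+\sigma\delta^{-1}|\eta|\big).
\end{equation}

\textbf{Step 1.} We bound the effect of holding the input. Let $\nu=1/(8n^2)$. Denote by $\bar\xi(t)$ and $\bar\eta(t)$ the maxima of $\|\xi\|$ and $|\eta|$ over the window
\[
W(t)=[\max\{0,t-\nu/r(t)\},\,t].
\]
We claim that
\begin{equation}\label{eq:hold}
|u|\le\sqrt n\,\bar\xi+c\bar\eta,\qquad
\sqrt n\,r|u+K\xi|\le\Big(\frac r8+c_1\Big)\bar\xi+c_2r\bar\eta.
\end{equation}
Let $t_k$ be the last event at or before $t$. Suppose first that $r(t)(t-t_k)\ge\nu$. Then the second inequality in \eqref{eq:trigger} fails, that is,
\begin{equation}\label{eq:small}
|u-u^*|\le\frac{\|\xi-\Gamma\eta\|}{8\sqrt n}.
\end{equation}
Since $u+K\xi=u-u^*+K\Gamma\eta$, the claim follows from Lemma~\ref{lem:norm}.

Otherwise, $[t_k,t]\subset W(t)$. On this interval $u=-K\xi(t_k)+K\Gamma\eta(t_k)$, so $|u|\le\frac{\sqrt n}2\bar\xi(t)+c\bar\eta(t)$. Lemma~\ref{lem:norm}, \eqref{eq:w} and $n+\frac n2+\frac18\le2n$ show that, on the same interval,
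\[
\|\dot\xi\|\le(2nr(t)+c_1)\bar\xi(t)+cr(t)\bar\eta(t).
\]
Consequently,
\[
\sqrt n\,r\,|K(\xi(t)-\xi(t_k))|\le\frac{n\nu}2\big[(2nr+c_1)\bar\xi+cr\bar\eta\big].
\]
As $u+K\xi=K(\xi(t)-\xi(t_k))+K\Gamma\eta(t_k)$ and $n^2\nu=\frac18$, the claim holds in this case too.

\textbf{Step 2.} We bound the tracking error in terms of the observation error. Write $\dot\xi=r(\bA-BK)\xi+rB(u+K\xi)+w_c$. By Lemma~\ref{lem:norm}, \eqref{eq:w} and \eqref{eq:hold},
\[
\frac d{dt}\|\xi\|\le-\frac r2\|\xi\|+\Big(\frac r4+2c_1\Big)\bar\xi+c_2r\bar\eta.
\]
Let $\kappa=\min\{\gamma_c/8,\gamma_o/2\}$, and define
\begin{gather*}
\omega(t)=\exp\Big(\kappa\int_0^t\sigma\alpha\,ds-3c_1t\Big),\\
X(t)=\max_{[0,t]}\omega\|\xi\|,\qquad Y(t)=\max_{[0,t]}\omega|\eta|.
\end{gather*}
We have $\dot\omega/\omega\le r/8-3c_1$. For $s\in W(t)$, this gives $\omega(t)\le\rme^{\nu/8}\omega(s)\le\frac54\omega(s)$. Hence
\begin{equation}\label{eq:window}
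\omega\bar\xi\le\tfrac54X,\qquad\omega\bar\eta\le\tfrac54Y,
\end{equation}
and therefore
\[
\frac d{dt}(\omega\|\xi\|)\le\Big(\frac{3r}8+3c_1\Big)\Big(-\omega\|\xi\|+\frac56X+4c_2Y\Big).
\]
The functions $X$ and $Y$ are nondecreasing. Comparison on $[0,t]$ yields $X(t)\le\max\{\|\xi(0)\|,\frac56X(t)+4c_2Y(t)\}$, so
\begin{equation}\label{eq:XY}
X(t)\le\|\xi(0)\|+24c_2Y(t).
\end{equation}

\textbf{Step 3.} We estimate the observation error with $V_o=\eta^\top\bS^{-1}\eta$. Equations \eqref{eq:dple} and \eqref{eq:scaled}, followed by completion of the square, give
\begin{align}
\dot V_o&=-\varrho(\sigma-\epsilon)V_o-\varrho\epsilon\,\eta^\top\bS^{-1}\bQ_n\bS^{-1}\eta+2\eta^\top\bS^{-1}w_o\notag\\
&\le-\varrho(\sigma-\epsilon)V_o+\frac{w_o^\top\bQ_n^{-1}w_o}{\varrho\epsilon}.\label{eq:Vo}
\end{align}
Since $2\dot\omega/\omega\le\sigma\varrho$, it follows from \eqref{eq:w} that
\begin{equation}\label{eq:wVo}
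\frac d{dt}(\omega^2V_o)\le\varrho\epsilon\,\omega^2V_o+\frac c{\alpha\epsilon}\big(X^2+\sigma\delta^{-2}Y^2\big).
\end{equation}

\textbf{Step 4.} We combine the two estimates. Let $U(t)=\|\xi(0)\|^2+\max_{[0,t]}\omega^2V_o$. Lemma~\ref{lem:riccati}, the monotonicity of $\epsilon$ and \eqref{eq:XY} imply
\begin{equation}\label{eq:XYU}
X^2+Y^2\le c\,\epsilon^{-(4n-4)}U.
\end{equation}
Integrating \eqref{eq:wVo}, we obtain $U(t)\le U(0)+\int_0^tgU\,ds$ with
\[
g=c\big[\alpha\epsilon+(1+\sigma\delta^{-2})\alpha^{-1}\epsilon^{-(4n-3)}\big].
\]
Put $p=2n-1-\frac1{4n}>0$. By \eqref{eq:gains},
\[
\alpha\epsilon=\delta^{-p},\qquad
\alpha^{-1}\epsilon^{-(4n-3)}=\delta^{-(2n-2-\frac3{4n})}\le\delta^{1-p}.
\]
Thus $g\le c(\delta^{-p}+\sigma\delta^{-p-1})$. Since $\delta$ is nonincreasing and $\sigma=-h\dot\delta$,
\[
\int_0^tg\,ds\le c\Big(t_f+\frac hp\Big)\delta(t)^{-p},\qquad
\int_0^t\sigma\alpha\,ds=\frac{h\,(\delta(t)^{1-2n}-1)}{2n-1}.
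\]
Also $U(0)\le c|\tilde x(0)|^2$, because $e(0)=\tilde x(0)$. Gronwall's inequality and \eqref{eq:XYU} now give
\begin{equation}\label{eq:final}
\frac{X+Y}{\omega}\le c\,\epsilon^{-(2n-2)}\exp\Big(c\,\delta^{-p}-\frac{\kappa h}{2n-1}\delta^{1-2n}\Big)|\tilde x(0)|.
\end{equation}
By $\alpha\ge1$, \eqref{eq:hold} and \eqref{eq:window}, the sum $|\tilde x|+|e|+|u|$ is at most $c(X+Y)/\omega$. The injection term equals $\frac\sigma2\varrho\bD(\varrho)^{-1}\bS C^\top C\eta$, so its norm is at most $c\,\epsilon^{-(4n-4)}Y/\omega$. We have $p<2n-1$ and $m=\kappa h/(2n)<\kappa h/(2n-1)$. It follows from \eqref{eq:final} that both quantities are at most
\[
M\exp(-m\delta^{1-2n})|\tilde x(0)|.
\]
Since $h\delta(t)=\int_t^T\sigma\,ds\le t_f-t$, this proves \eqref{eq:main} on $[0,T)$.

As $t\to T$, the input is bounded and $\tilde x$, $e$ and $u$ tend to zero. The solution thus extends to $T$ with $\tilde x(T)=0$. Afterwards $u=0$, so \eqref{eq:growth} gives $|\dot{\tilde x}|\le c|\tilde x|$ and $\tilde x$ remains zero. This proves $i)$ and $iii)$, and completes the induction.
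\end{proof}

\begin{remark}
The ratio $\gamma_c/\gamma_o$, the growth rate $\theta$ and the length of the outages influence the constant $c$ in \eqref{eq:final}, but not the exponents $p$ and $2n-1$. This is why no inequality between the parameters is needed. The price is that the gains grow like $\delta_i^{-2n}$, faster than the inverse of the remaining time used by \citet{chen2026}. The constant $M_i$ may be very large, and we do not claim that the exponent $2n$ is the smallest possible. The theorem concerns noise-free measurements; see \citet{aldana2022} for the limitations of unbounded gains in the presence of noise.
\end{remark}

\section{From the separation principle to the exact DoS threshold}

\subsection{Attack model}

We retain the duration constraint of \citet{chen2026} and omit the frequency constraint.

\begin{assumption}\label{ass:dos}
There are constants $\tau_d>1$ and $k_{dT}\ge0$ such that, for every edge $(j,i)$ and all $t\ge0$,
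\begin{equation}\label{eq:duration}
\operatorname{meas}(\Phi_{ji}\cap[0,t])\le\frac t{\tau_d}+k_{dT}.
\end{equation}
\end{assumption}

We distinguish two classes of attacks that satisfy this assumption. In a \emph{simultaneous} attack all sets $\Phi_{ji}$ coincide, as in \citet{chen2026} and \citet{cao2026}. In a \emph{link-wise} attack they are arbitrary. Put $\ell=1$ for the first class and $\ell=d$ for the second, and define
\begin{equation}\label{eq:tstar}
\lambda=\frac{\tau_d}{\tau_d-1},\qquad t^*=k_{dT}(\lambda+\lambda^2+\cdots+\lambda^\ell).
\end{equation}

\subsection{Consensus tracking up to the threshold}

\begin{theorem}\label{thm:dos}
\textit{(A separation principle up to the exact DoS threshold)}
Consider the MAS \eqref{eq:leader}--\eqref{eq:follower} under Assumptions~\ref{ass:f}--\ref{ass:dos}, and fix one of the two classes of attacks.
\begin{enumerate}
\item[$i)$] Let $t_f>t^*$, and choose positive listening times with
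\begin{equation}\label{eq:h}
\sum_{i=1}^Nh_i\le\lambda^{-\ell}(t_f-t^*).
\end{equation}
Then, for arbitrary $\gamma_{ci},\gamma_{oi}>0$, the conclusions of Theorem~\ref{thm:sep} hold for every attack in the class, with constants $m_i$ and $M_i$ that do not depend on the attack.
\item[$ii)$] Let $0<t_f\le t^*$. Then there is an attack in the class under which no distributed scheme achieves prescribed-time consensus tracking. This attack interrupts each edge at most once. The statement remains true if $f$ and the attack are known and every agent measures and transmits its full state.
\end{enumerate}
In particular, tracking can be guaranteed against all simultaneous attacks if and only if
\begin{equation}\label{eq:sharp}
\frac1{\tau_d}+\frac{k_{dT}}{t_f}<1.
\end{equation}
\end{theorem}

\begin{proof}
The two statements are proved in turn.

\textbf{Part 1.} By Theorem~\ref{thm:sep}, it suffices to show that $T_i\le t_f$. Let $0=i_0,i_1,\ldots,i_q=i$ be a shortest path, so that $q\le d$.

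For a simultaneous attack, the attack-free time in $[0,t_f]$ is at least $t_f/\lambda-k_{dT}=(t_f-t^*)/\lambda$. Let $s_0=0$, and let $s_l$ be the first instant at which the accumulated attack-free time equals $h_{i_1}+\cdots+h_{i_l}$. By \eqref{eq:h}, $s_q\le t_f$. If $T_{i_{l-1}}\le s_{l-1}$, then $\sigma_{i_l}=1$ at all attack-free times in $[s_{l-1},s_l]$, and so $T_{i_l}\le s_l$. Induction gives $T_i\le t_f$.

For a link-wise attack, take an edge $(j,i)$ with $T_j<\infty$, and let $t=\lambda(T_j+k_{dT}+h_i)$. Within $[T_j,t]$, this edge is available for a time of at least
\[
t-T_j-\frac t{\tau_d}-k_{dT}=h_i.
\]
Hence $T_i\le\lambda(T_j+k_{dT}+h_i)$. Iterating along the path gives
\[
T_i\le\sum_{l=1}^q\lambda^{q-l+1}(k_{dT}+h_{i_l})\le t^*+\lambda^d\sum_{l=1}^Nh_l\le t_f.
\]

\textbf{Part 2.} Now let $s_0=0$ and $s_l=\lambda(s_{l-1}+k_{dT})$, so that $s_\ell=t^*$. The interval $[s_{l-1},s_l]$ satisfies \eqref{eq:duration}, because $t-s_{l-1}\le t/\tau_d+k_{dT}$ is equivalent to $t\le s_l$. Fix the initial data of the followers and vary $x_0(0)$.

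In the simultaneous case, block all edges on $[0,s_1]$. On this interval, no follower trajectory depends on $x_0(0)$.

In the link-wise case, let $\mathcal V_l$ be the set of followers at distance at least $l$ from the leader. Every edge entering $\mathcal V_l$ from outside leads from distance $l-1$ to distance $l$. For $l=1,\ldots,d$, block these edges on $[s_{l-1},s_l]$. We claim that the signals of the agents in $\mathcal V_l$ do not depend on $x_0(0)$ on $[0,s_l]$. For $l=1$, these agents receive nothing from the leader. For $l>1$, the claim holds on $[0,s_{l-1}]$ by induction, since $\mathcal V_l\subset\mathcal V_{l-1}$. It extends to $[s_{l-1},s_l]$ because no edge into $\mathcal V_l$ is then available.

In both cases, the trajectory of some follower $i$ on $[0,t_f)$ is independent of $x_0(0)$. The map $x_0(0)\mapsto x_0(t_f)$ is injective, since $f$ is Lipschitz. Therefore $\tilde x_i(t)\to0$ as $t\to t_f$ for at most one value of $x_0(0)$. This proves $ii)$. For $\ell=1$, the inequality $t_f>t^*$ is \eqref{eq:sharp}.
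\end{proof}

\begin{remark}
The graph and the attack parameters enter the design only through \eqref{eq:h}. If $\bar h$ is any positive lower bound on its right-hand side, one may take $h_i=\bar h/N$. The choice $h_i=\bar h/(i(i+1))$ does not require $N$.
\end{remark}

\begin{remark}\label{rem:compare}
In \citet[Theorem~2]{chen2026} the deadline is denoted by $t_{Fc}$, and the right-hand side of \eqref{eq:sharp} is replaced by $\Upsilon_i/(\lambda_{Di}\gamma_{oi})$. The definitions given there imply $\Upsilon_i<\gamma_{oi}$ and $\lambda_{Di}=C\bQ_nC^\top=n$, so this ratio is below $1/n$. That theorem must also be read as excluding attacks that cover the terminal instant. Indeed, let $f=0$ and let a single attack occupy $[t_{Fc}-s,t_{Fc}]$. The distributed observation error $\zeta_i$ of that paper then satisfies
\[
\zeta_i(t_{Fc})=(s/t_{Fc})^{\gamma_{oi}/2}\rme^{\bA s}\zeta_i(0).
\]
This is nonzero if $\zeta_i(0)\ne0$, however short the attack is. Theorem~\ref{thm:dos} allows such attacks. Table~\ref{tab:compare} lists the main differences.
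\end{remark}

\begin{table}[ht]
\centering
\caption{Comparison of the two separation principles; $t_f$ denotes the final deadline in both, and $\xi_i$ is a constant of \citet{chen2026} that depends on $n$}
\label{tab:compare}
\small
\begin{tabular}{lll}
\toprule
 & \citet{chen2026} & This paper\\
\midrule
Leader nonlinearity & known & unknown\\
Signals on a link & $2n$ scalars & one scalar\\
Range of $\gamma_{ci}$ & $(\max\{4+2\xi_i,t_f\},\infty)$ & $(0,\infty)$\\
Range of $\gamma_{oi}$ & $(2n+1-1/n,\infty)$ & $(0,\infty)$\\
Triggering threshold & true tracking error & estimated tracking error\\
DoS frequency & bounded & unrestricted\\
Limit on $1/\tau_d+k_{dT}/t_f$ & below $1/n$ & $1$ (optimal)\\
Decay bound & a power of $t_f-t$ & \eqref{eq:main}\\
Scaling function & $(t_f-t)^{-1}$ & $\delta_i^{-2n}$\\
Events may accumulate at & $t_f$ & $T_i$ ($t_f$ if $f$ is known)\\
\bottomrule
\end{tabular}
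\end{table}

\subsection{Accumulation of events}

The inter-event bound of \citet{chen2026} is proportional to a Lyapunov function that vanishes at $t_f$. It therefore concerns accumulation before $t_f$, and does not provide a uniform dwell time. Theorem~\ref{thm:sep} excludes accumulation before $T_i$, which may be earlier than $t_f$. If the model is available, as it is in that paper, this difference can be removed.

\begin{corollary}\label{cor:known}
Let Assumptions~\ref{ass:f}--\ref{ass:dos} hold, let $t_f>t^*$, and suppose that $f$ is known. Then there is a scheme that transmits one scalar per edge and has arbitrary positive gain coefficients, for which the conclusions of Theorem~\ref{thm:sep} hold with $T_i=t_f$ under every attack in the class. In particular, each input is updated finitely often on $[0,t]$ for every $t<t_f$.
\end{corollary}

\begin{proof}
Choose $t'\in(t^*,t_f)$. Follower $i$ simulates the system
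\[
\dot\varepsilon_i=\bA\varepsilon_i+Bv_i+f(t,\varepsilon_i).
\]
Apply Theorem~\ref{thm:dos} with deadline $t'$ to these simulated agents, which transmit $C\varepsilon_i$. The internal inputs $v_i$ are taken equal to the continuous feedback law, without events. The proof of Theorem~\ref{thm:sep} covers this choice, since \eqref{eq:small} then holds at all times. Thus $\varepsilon_i=x_0$ on $[t',\infty)$.

The physical follower runs a second copy of \eqref{eq:clock}--\eqref{eq:trigger}. It uses $C\varepsilon_i$ in place of $y_j$, the indicator of $[t',\infty)$ as $\sigma_i$, and $h_i=t_f-t'$. This loop has the form \eqref{eq:loop} with $T=t_f$, so the proof of Theorem~\ref{thm:sep} applies to it.
\end{proof}

Without the model, no scheme can offer the same guarantee. Related obstructions for scalar plants with predetermined sampling times appear in \citet{haimovich2022}. In the next result, the update times may depend on all past measurements.

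\begin{proposition}\label{prop:zeno}
Let $n\ge2$ and $t'=t_f-t_f/\tau_d$. Suppose that one distributed scheme achieves prescribed-time consensus tracking for every $f$ satisfying Assumption~\ref{ass:f} and every simultaneous attack satisfying Assumption~\ref{ass:dos}. Fix initial states with $\tilde x_i(0)\ne0$. Then there is a measurable function $a$ with values in $\{0,1\}$ such that, for $f(t,x)=a(t)x$ and no attack, $u_i$ is not a step function with finitely many steps on $[0,t']$.
\end{proposition}

\begin{proof}
\textbf{Step 1.} We show that $\tilde x_i(t')=0$ in every attack-free run, for every admissible $f$. Suppose otherwise, and block all edges on $[t',t_f]$. This attack satisfies \eqref{eq:duration} and does not change the run before $t'$. Let $x_i(\cdot)$ be the resulting trajectory of follower $i$. For a small $s>0$, add the term $x-x_i(t)$ to $f(t,x)$ for $t\in[t',t'+s]$. The new function satisfies Assumption~\ref{ass:f}.

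Follower $i$ is isolated after $t'$, and the added term vanishes along its trajectory. By uniqueness, this trajectory is unchanged. The state of the leader at $t'+s$ changes by $-s\tilde x_i(t')+o(s)\ne0$. After that time both leader trajectories solve the same Lipschitz equation, so they differ at $t_f$. The follower cannot converge to both, which is a contradiction.

\textbf{Step 2.} For $f=a(t)x$, the error $\tilde x=\tilde x_i$ obeys $\dot{\tilde x}=(\bA+a\bI)\tilde x+Bu_i$. Suppose that, for every $a$, the input $u_i$ has finitely many steps on $[0,t']$. We construct functions $a_k$ and increasing times $s_k<t'$ such that $a_{k+1}=a_k$ on $[0,s_k]$ and, in the run with $a_k$, we have $\tilde x(s_k)\ne0$ and $u_i$ has at least $k$ jumps in $(0,s_k)$. Start with $a_0=0$ and $s_0=0$.

In the run with $a_k$, let $T\le t'$ be the first zero of $\tilde x$ after $s_k$. The input has a constant value $\bar u$ on some interval $(s,T)$ with $s\ge s_k$. Backward uniqueness gives $\bar u\ne0$. Fix $s'\in(s,T)$, and define $G(x)=x_n^2-2\bar ux_{n-1}$ for $x=[x_1,\ldots,x_n]^\top$. Write $\tilde x^{(n)}$ for the last component of $\tilde x$. As long as the input equals $\bar u$,
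\[
\frac d{dt}G(\tilde x)=a\big(G(\tilde x)+(\tilde x^{(n)})^2\big).
\]
Let $a_{k+1}=a_k$ on $[0,s']$. After $s'$, let $a_{k+1}=0$ if $G(\tilde x(s'))\ne0$, and $a_{k+1}=1$ otherwise. While the input stays at $\bar u$, $G(\tilde x)$ is a nonzero constant in the first case. In the second case it is positive after $s'$, because $\bar u\ne0$ prevents $\tilde x^{(n)}$ from vanishing on an interval. So $\tilde x$ cannot reach zero with this input.

By Step~1, in the run with $a_{k+1}$ the error has a first zero $T'$ after $s'$, and $T'\le t'$. The input must therefore jump in $[s',T')$. Choosing $s_{k+1}$ strictly between this jump and $T'$ completes the construction.

Finally, let $a=a_k$ on $[0,s_k]$ for every $k$, and let $a=0$ elsewhere. By causality, the corresponding input has infinitely many jumps in $[0,t']$. This is a contradiction.
\end{proof}

\section{Examples}

Both examples have $n=2$ and are computed in closed form. In this case
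\[
\bP_n=\begin{bmatrix}1&1\\1&2\end{bmatrix},\qquad
\bQ_n=\begin{bmatrix}2&1\\1&1\end{bmatrix}.
\]

\subsection{Parameter selection for a duty cycle of 90 percent}

Consider a leader and four followers that are identical single-link manipulators,
\[
\ddot q_i+b_1\dot q_i+b_2\sin q_i=u_i,\qquad u_0=0,
\]
with unknown constants $b_1,b_2$ and measured angles $q_i$. Assumption~\ref{ass:f} holds with $\theta_i=\max\{|b_1|,|b_2|\}$. The design reads
\[
\alpha_i=\delta_i^{-4},\qquad\epsilon_i=\delta_i^{9/8},\qquad
u_i^*=-\tfrac12r_i^2z_{i,1}-r_iz_{i,2}.
\]
Let $1/\tau_d=0.9$ and $k_{dT}=0.2$\,s, so that $\lambda=10$. For simultaneous attacks, $t^*=2$\,s. The deadline $t_f=3$\,s is met with $h_i=0.025$\,s on every graph satisfying Assumption~\ref{ass:graph}, for all positive $\gamma_{ci}$ and $\gamma_{oi}$. The condition of \citet{chen2026} cannot hold here for any deadline, since it requires $1/\tau_d<1/2$. For link-wise attacks on a graph with $d=2$, the feasible deadlines are exactly those above $22$\,s.

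\subsection{Comparison of the algebraic and differential PLEs}\label{sec:static}

Constant high gains can perform poorly when the feedback is intermittent \citep{chitour2010}. To see this for the PLE, let $f=0$, keep $\varrho$ constant, and use the algebraic gain $\bQ(\varrho)$ in \eqref{eq:observer}. Let reception intervals of length $\pi/\varrho$ alternate with outages of length $2\pi/\varrho$. The matrix $\bA-\frac12\bQ_nC^\top C$ has the eigenvalues $(-1\pm\mathrm i)/2$. Over one period, the scaled error $\eta$ is multiplied by
\[
\rme^{-\pi/2}\begin{bmatrix}1&2\pi\\0&1\end{bmatrix}\begin{bmatrix}-1&2\\-1&1\end{bmatrix}.
\]
This matrix has trace $-2\pi\rme^{-\pi/2}$ and determinant $\rme^{-\pi}$. Its characteristic polynomial is negative at $-1$, because $\pi>\cosh(\pi/2)$. It thus has an eigenvalue below $-1$. For every $\varrho$, an attack of duty cycle $2/3$ therefore destabilizes this observer.

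Now use the differential PLE with the same $\varrho$ and a constant $\epsilon\in(0,1/3)$. Inequality \eqref{eq:Vo} holds with $w_o=0$. Under the same attack, $V_o$ is multiplied by at most $\rme^{-\pi(1-3\epsilon)}$ in each period. By Lemma~\ref{lem:riccati}, the observation error converges exponentially.

\section{Conclusion}

We have proved a separation principle for event-triggered prescribed-time consensus tracking of integrator chains that share an unknown triangular, globally Lipschitz nonlinearity. The scheme uses only outputs, and all positive controller and observer coefficients are admissible. Under a DoS duration bound, it meets every deadline that any distributed scheme can guarantee, for simultaneous as well as link-wise attacks. The main tool is a bound on the differential PLE that holds for every measurable reception pattern. The results rely on unbounded gains, noise-free outputs and an unforced leader. The slowest admissible growth of the gains, and the accuracy attainable with bounded gains and noise, remain to be determined.

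\end{document}
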